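# Agreeable solutions of variational problems under vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon variational problems whose autonomous integrand is coercive, is convex and differentiable in the velocity, and has finitely many static classes, so that several turnpikes may compete. We show that a uniformly small time-dependent perturbation acts, on all long horizons at once, like a finite optimal switching problem. We then add a centered random potential of size $\varepsilon$ which is bounded, smooth in space, nondegenerate, and independent on successive unit intervals. Agreeable solutions exist almost surely. As $\varepsilon\to0$, every limit law of their value function comes from a switching problem driven by a nondegenerate Brownian motion on a set of surviving classes. The limit is random as soon as two classes survive. Survival is decided by the gain which a class draws from the noise per unit time. This gain is of order $\varepsilon$ for classes of positive entropy, of order $\varepsilon^{4/3}$ for nondegenerate cycles of a $C^2$ integrand, and $O(\varepsilon^2)$ for nondegenerate equilibria. If all classes are nondegenerate equilibria, the limit law is unique and its parameters are explicit.

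**Mathematics Subject Classification (2020).** 49J55, 37J51, 35F21, 60F17.

**Keywords.** Agreeable function, infinite horizon problem, random forcing, selection principle, static class.

## 1. Introduction

We are concerned with minimizers, on long intervals, of the functional

$$\int_{s}^{t}\big[f\big(v(\tau),v'(\tau)\big)+V\big(\tau,v(\tau),v'(\tau)\big)\big]\,d\tau,$$

where $v:[s,t]\to\mathbb R^n$ is absolutely continuous and $V$ is small.

Following Hammond and Mirrlees [10], a trajectory is called agreeable if adopting it for a fixed initial period costs almost nothing, whichever distant horizon is announced afterwards. Zaslavski [20] considered smooth integrands with the asymptotic turnpike property. He proved that their agreeable solutions are exactly the c-optimal ones. He also proved that these solutions are strongly agreeable: they tolerate small changes of the integrand, uniformly in the horizon.

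If several turnpikes have the same average cost, a small perturbation can accumulate over a long horizon and outweigh the cost of moving between them. We describe this effect for arbitrary uniformly small perturbations, and we find what a small random perturbation selects.

Let $\psi:[0,\infty)\to[0,\infty)$ be increasing and unbounded, and let $M_0>0$. Throughout, $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous and has the following properties.

A(i) $f(x,\cdot)$ is convex and differentiable for every $x$.

A(ii) $f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-M_0$.

A(iii) Given $M,\eta>0$, there are $R,\delta>0$ such that $|f(x,y)-f(x',y')|\le\eta\max\{f(x,y),f(x',y')\}$ whenever $|x|,|x'|\le M$, $|y|,|y'|\ge R$ and $|x-x'|,|y-y'|\le\delta$.

Apart from differentiability, these conditions define the class $\mathscr A$ of [20]. All three hold in the class $\mathscr M$ for which the main theorem of [20] is proved.

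All curves are absolutely continuous. A *perturbation* is a bounded Borel function $V(t,x,y)$, and $\|V\|$ is its supremum norm. For $g=f+V$ we denote the functional above by $I^g(s,t,v)$ and put

$$U^g(s,t,x,y)=\inf\{I^g(s,t,v)\mid v(s)=x,\ v(t)=y\},\qquad \sigma^g(s,t,x)=\inf_y U^g(s,t,x,y).$$

A curve $v:[0,\infty)\to\mathbb R^n$ is *$(g)$-agreeable* if

$$\lim_{T\to\infty}\big[I^g(0,t,v)+\sigma^g(t,T,v(t))-\sigma^g(0,T,v(0))\big]=0\quad\text{for every }t>0.\tag{1.1}$$

For $g=f$ this is equivalent to the definition in [20].

Let $\mu$ be the minimal long-run average cost of $f$. The *Peierls barrier* [16]

$$h(x,y)=\lim_{T\to\infty}\big[U^f(0,T,x,y)-\mu T\big]$$

exists by Ishii's version [13] of Fathi's convergence theorem [7]; see Proposition 3.2. The relation $h(x,y)+h(y,x)=0$ divides the nonempty Aubry set $\{x\mid h(x,x)=0\}$ into *static classes*. Our last standing assumption on $f$ is the following.

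A(iv) There are finitely many static classes $\Omega_1,\dots,\Omega_m$.

We fix points $a_i\in\Omega_i$. A *static curve* of $\Omega_i$ is a curve $v:\mathbb R\to\Omega_i$ such that

$$I^f(s,t,v)-\mu(t-s)=h(v(s),v(t))\quad\text{for all }s<t.$$

These curves form a nonempty set $\mathcal S_i$, compact for locally uniform convergence. The *entropy* of $\Omega_i$ is the topological entropy of the shift $Sv=v(\cdot+1)$ on $\mathcal S_i$.

The asymptotic turnpike property forces $m=1$, because static curves of different classes are good functions with disjoint limit sets. Assumption A(iv) places no condition on the dynamics within a class. On closed manifolds it holds for all members of a finite-dimensional convex family of Tonelli Lagrangians, once a generic potential has been added [2].

We next describe the noise. Let $\xi_k$, $k\in\mathbb Z$, be independent copies of a random element $\xi$ of $C([0,1]\times\mathbb R^n)$. Spaces of continuous functions carry the topology of locally uniform convergence. Whenever the noise appears, we assume the following.

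B(i) $\mathbb E\,\xi(s,x)=0$, the function $\xi$ is $C^2$ in $x$, and $|\xi|,|D_x\xi|,|D_x^2\xi|\le1$.

B(ii) The support $\mathcal B$ of the law of $\xi$ is convex and symmetric, and its linear span is dense.

**Example 1.1.** Let $(\phi_l)$ be a dense sequence of smooth compactly supported functions, and let $\beta_l$ be independent and uniform on $[-1,1]$. Then $\xi=\sum_l c_l\beta_l\phi_l$ satisfies B(i) and B(ii) if the numbers $c_l>0$ are small enough.

Put $\Xi(t,x)=\xi_k(t-k,x)$ for $t\in[k,k+1)$, and

$$g_\varepsilon(t,x,y)=f(x,y)+\varepsilon\,\Xi(t,x),\qquad F(\xi,v)=\int_0^1\xi(s,v(s))\,ds.$$

The minimization is carried out separately for each realization of the noise.

**Proposition 1.2.** *Let $\varepsilon\in(0,1]$. Almost surely the limit*

$$\Pi^\varepsilon(x)=\lim_{T\to\infty}\big[\sigma^{g_\varepsilon}(0,T,x)-\sigma^{g_\varepsilon}(0,T,0)\big]$$

*exists locally uniformly, and a $(g_\varepsilon)$-agreeable curve starts at every point. For fixed $t>0$, every $(g_\varepsilon)$-agreeable curve $v$ starting in a fixed bounded set satisfies*

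$$I^f(0,t,v)-\mu t=\Pi^\varepsilon(v(0))-\Pi^\varepsilon(v(t))+o(1)\qquad(\varepsilon\to0),\tag{1.2}$$

*with a deterministic bound on the error.*

In view of (1.2), we seek the limit of $\Pi^\varepsilon$. It will be expressed through a finite switching problem.

Let $J\subset\{1,\dots,m\}$ be nonempty and let $z=(z_j)_{j\in J}$ be real functions on $[0,T]$. A *schedule* with $N\ge0$ switches consists of times $0=t_0\le\dots\le t_{N+1}=T$ and indices $i_0,\dots,i_N\in J$, with consecutive indices distinct. We call $[t_k,t_{k+1}]$ a *stay* at $i_k$. Define

$$\begin{aligned}W_T^\delta[z](x,y)=\inf\Big\{&h(x,a_{i_0})+\sum_{k=1}^N h(a_{i_{k-1}},a_{i_k})+h(a_{i_N},y)\\&+\sum_{k=0}^N\big[z_{i_k}(t_{k+1})-z_{i_k}(t_k)\big]+\delta(N+1)\Big\},\end{aligned}\tag{1.3}$$

where the infimum is over all schedules. We write $W_T=W^0_T$. We can now state the principal result.

**Theorem 1.3.** *Assume A(i)–A(iv), B(i) and B(ii). Every sequence $\varepsilon\to0$ has a subsequence for which there are a nonempty set $J\subset\{1,\dots,m\}$ and a Brownian motion $Z=(Z_j)_{j\in J}$, with constant drift and positive definite covariance, such that the following hold.*

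1. *Almost surely $W_\tau[Z](x,y)-W_\tau[Z](0,y)$ is independent of $y$ and $\tau$ for all large $\tau$. This function has the form*
$$\Pi^Z(x)=\min_{j\in J}\{h(x,a_j)+w_j\}$$
*with random numbers $w_j$.*
2. *Along the subsequence, $\Pi^\varepsilon\to\Pi^Z$ in law in $C(\mathbb R^n)$. The same is true of $\sigma^{g_\varepsilon}(0,T_\varepsilon,\cdot)-\sigma^{g_\varepsilon}(0,T_\varepsilon,0)$ whenever $\varepsilon^2T_\varepsilon\to\infty$.*
3. *$\Pi^Z$ is deterministic if and only if $J$ has one element.*

We say that the classes $\Omega_j$ with $j\in J$ *survive*.

Call $\Omega_i$ a *nondegenerate equilibrium* if $\Omega_i=\{a_i\}$, the integrand is $C^2$ near $(a_i,0)$, and there is a polynomial $\varphi$ of degree at most two such that

$$f(a_i+x,y)-\mu+D\varphi(x)\cdot y=Q_i(x,y)+o(|x|^2+|y|^2)\tag{1.4}$$

near $(0,0)$, with $Q_i$ a positive definite quadratic form. In this case put

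$$\gamma_i=-\mathbb E\min_{\zeta\in H^1(\mathbb R;\mathbb R^n)}\Big\{\int_{\mathbb R}Q_i(\zeta,\zeta')\,dt+\int_0^1D_x\xi(s,a_i)\cdot\zeta(s)\,ds\Big\}.\tag{1.5}$$

**Theorem 1.4.** *Under the assumptions of Theorem 1.3 the following hold.*

1. *If some class has positive entropy, then every surviving class has positive entropy.*
2. *If $f\in C^2$ and there is a nonconstant periodic static curve, then no nondegenerate equilibrium survives.*
3. *If all classes are nondegenerate equilibria, then no subsequence is needed and all classes survive. One may take $Z$ with drift $(-\gamma_j)$ and covariance $\big(\mathbb E[F(\xi,a_i)F(\xi,a_j)]\big)$.*
4. *In case 3, if $m=2$, the limit law of $\Pi^\varepsilon(a_1)-\Pi^\varepsilon(a_2)$ has density proportional to*
$$\exp\big(2(\gamma_2-\gamma_1)w/s^2\big),\qquad -h(a_2,a_1)\le w\le h(a_1,a_2),$$
*where $s^2=\mathbb E[F(\xi,a_1)-F(\xi,a_2)]^2$.*

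**Example 1.5.** Let $n=1$ and $f=\frac12y^2+\frac12(1-x^2)^2$, and let the law of the noise be invariant under $x\mapsto-x$. The classes are $\{-1\}$ and $\{1\}$, and $h(x,\pm1)=\frac23\mp(x-x^3/3)$ for $|x|\le1$. The limit law of $\Pi^\varepsilon(-1)-\Pi^\varepsilon(1)$ is uniform on $[-\frac43,\frac43]$. Without noise, the point of indifference between the two turnpikes is $0$. For $\Pi^Z$ it is random, with density $\frac34(1-x^2)$ on $(-1,1)$.

**Example 1.6.** Let $n=2$ and $f=|y-x^\perp|^2+|x|^2(|x|^2-1)^2$. The classes are the origin, which is a nondegenerate equilibrium, and the unit circle, which carries a periodic static curve. Hence $\Pi^\varepsilon\to h(\cdot,a)-h(0,a)$ in probability, where $|a|=1$.

The functions $\Pi^Z$ are weak KAM solutions of the unperturbed Hamilton–Jacobi equation. The known selection principles by vanishing discount [5], [18], vanishing viscosity [1] and large deviations [9] choose a deterministic solution. Theorem 1.3 chooses a probability law on the solutions, and it needs no hyperbolicity.

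For noise of fixed size on compact spaces, results of the type of Proposition 1.2 are due to E, Khanin, Mazel and Sinai [6] and to Iturriaga and Khanin [14]. We use their device of waiting for a long run of nearly prescribed noise. We know of no earlier treatment of the zero-noise limit with competing static classes.

The closest model is the random field Ising chain, whose two states and switching cost are given in advance. There the diffusive scale goes back to Imry and Ma [12], and reflected Brownian motion appears in the work of Collin, Giacomin and Hu [4]. Our exponent $4/3$ also comes from a balance of Imry–Ma type. The link between entropy and correlation with independent noise was established for Gaussian mean widths by McGoff and Nobel [17]. Problems of the form (1.3) occur as metrical task systems [3], and our reduction to finitely many states is in the spirit of Freidlin and Wentzell [8].

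We do not decide whether subsequences are needed in general, nor which of several competing cycles survives.

Section 2 introduces the local costs of the classes and states two theorems about them. Section 3 collects auxiliary results. The two theorems are proved in Sections 4 and 5. Proposition 1.2 and Theorem 1.3 are proved in Section 6, and Theorem 1.4 in Section 7.

## 2. Local costs

Subtracting a constant from $f$, we assume from now on that $\mu=0$. We write $I=I^f$ and put

$$u_i(x)=h(x,a_i),\qquad d_i(x)=h(x,a_i)+h(a_i,x),\qquad\mathcal N_i=\{d_i\le r\}.$$

Here $r>0$ is fixed with $2r<d_i(a_j)$ for all $i\ne j$. We shall see that the $\mathcal N_i$ are disjoint compact neighborhoods of the classes, and that they shrink to the classes as $r\to0$. As in [20], we use a reduced action:

$$\Gamma_i(s,t,v)=I(s,t,v)-u_i(v(s))+u_i(v(t)).$$

It is nonnegative and additive over intervals. For a perturbation $V$, the *local costs* are

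$$e_i(s,t)=\inf\Big\{\Gamma_i(s,t,v)+\int_s^tV(\tau,v,v')\,d\tau\ \Big|\ v([s,t])\subset\mathcal N_i\Big\},\qquad z_i(t)=e_i(0,t).\tag{2.1}$$

They depend only on the values of $V$ over $\mathcal N_i$.

**Theorem 2.1.** *Assume A(i)–A(iv). For every bounded set $K$ and every $\eta>0$ there are $\varepsilon_0,T_0>0$ such that*

$$W^{-\eta}_T[z](x,y)\le U^{f+V}(0,T,x,y)\le W_T^{\eta}[z](x,y)$$

*for all perturbations with $\|V\|\le\varepsilon_0$, all $T\ge T_0$ and all $x,y\in K$. Here $z=(z_1,\dots,z_m)$ is given by (2.1).*

No upper bound on $T\|V\|$ is required. For $m=1$ the theorem says that $U^{f+V}(0,T,x,y)$ is within $\eta$ of $h(x,a_1)+z_1(T)+h(a_1,y)$. The dependence on $x$ is then insensitive to both the horizon and the perturbation, as in strong agreeability.

For $V=\varepsilon\Xi$ the sequence $\mathbb Ez_i(k)$ is superadditive. We define the *gain* of $\Omega_i$ by

$$\kappa_i(\varepsilon)=-\lim_{k\to\infty}\mathbb Ez_i(k)/k.$$

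Call $\Omega_i$ a *nondegenerate cycle* if it is the range of a nonconstant $p$-periodic static curve $\bar v$ of class $C^2$, and if the following holds. On a neighborhood of $\Omega_i$ there are $C^1$ maps $\varphi$ into $\mathbb R$ and $\theta$ into $\mathbb R/p\mathbb Z$ such that, for some $c>0$ and all $y$,

$$f(x,y)+D\varphi(x)\cdot y\ge c\,|x-\bar v(\theta(x))|^2+c\min\{w^2,|w|\},\qquad w=D\theta(x)\cdot y-1.\tag{2.2}$$

The circle in Example 1.6 has this property, with $\varphi=0$ and $\theta=\arg x$.

**Theorem 2.2.** *Assume A(i)–A(iv), B(i) and B(ii), and let $r$ be sufficiently small. There are $c,C>0$ such that the following hold as $\varepsilon\to0$.*

1. *If $\Omega_i$ has positive entropy, then $c\varepsilon\le\kappa_i(\varepsilon)\le\varepsilon$. Otherwise $\kappa_i(\varepsilon)=o(\varepsilon)$.*
2. *Let $f\in C^2$. If $\mathcal S_i$ carries a probability measure which is invariant under all time shifts and is not concentrated on constant curves, then $\kappa_i(\varepsilon)\ge c\varepsilon^{4/3}$. If $\Omega_i$ is a nondegenerate cycle, then $c\varepsilon^{4/3}\le\kappa_i(\varepsilon)\le C\varepsilon^{4/3}$.*
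3. *If $\Omega_i$ is a nondegenerate equilibrium, then $\kappa_i(\varepsilon)=\gamma_i\varepsilon^2+o(\varepsilon^2)$.*

## 3. Auxiliary results

The letters $c,C$ denote positive constants which may change from line to line. We use Tonelli's theorem in the following form. A uniformly bounded sequence of curves with locally bounded actions has a locally uniformly convergent subsequence, and the action is lower semicontinuous along it.

**Proposition 3.1.** *For every bounded set $K$ there is a closed ball $K'\supset K$ with the following property. Let $g=f+V$ with $\|V\|\le1$, and let $T\ge1$ and $v(0)\in K$. Suppose that either*

$$I^g(0,T,v)\le\sigma^g(0,T,v(0))+1,$$

*or $v(T)\in K$ and $I^g(0,T,v)\le U^g(0,T,v(0),v(T))+1$. Then $v$ stays in $K'$.*

*If also $V=V(t,x)$ is $1$-Lipschitz in $x$, then $U^g(0,T,\cdot,\cdot)$ and $\sigma^g(0,T,\cdot)$ are equicontinuous on bounded sets, uniformly in $V$ and $T\ge1$.*

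*Proof.* Take a closed ball $B\supset K\cup\{0\}$ outside which $f\ge f(0,0)+3$. Let $(s,t)$ be a maximal interval on which $v\notin B$, and suppose $t-s\ge2$. The cost of $v$ there is at least $(f(0,0)+2)(t-s)$.

Compare $v$ with the curve which goes to $0$ in unit time and rests there, going on to $v(t)$ in the last unit of time if that endpoint is prescribed. Its cost is at most $C+(f(0,0)+1)(t-s)$. Hence $t-s\le C+1$.

Every unit interval therefore lies in an interval $[s,t]$ of bounded length with $v(s)\in B$, such that either $v(t)\in B$ or $t=T$ is a free end. Comparison with an affine curve bounds $I(s,t,v)$. Since $f(x,y)\ge|y|-C$, this bounds $v$ and its action on unit intervals.

By A(iii) and continuity, for every $\eta>0$ we have

$$|f(x+x',y+y')-f(x,y)|\le\eta(1+|f(x,y)|)$$

for $x\in K'$ and all sufficiently small $x',y'$. Equicontinuity follows by adding small affine corrections to $v$ on its first and last unit intervals. ∎

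**Proposition 3.2.** *The functions $U^f(0,T,\cdot,\cdot)$ converge locally uniformly to a continuous function $h$ satisfying the triangle inequality. For every curve $v$ and every point $w$,*

$$I(s,t,v)\ge h(v(s),w)-h(v(t),w),\qquad I(s,t,v)\ge h(w,v(t))-h(w,v(s)).\tag{3.1}$$

*The function $d_i$ is nonnegative, vanishes exactly on $\Omega_i$, and tends to infinity at infinity. Moreover $d_i+d_j>2r$ for $i\neq j$.*

*Proof.* Let $H(x,p)=\max_y\{-p\cdot y-f(x,y)\}$. This function is continuous and is coercive in $p$, locally uniformly in $x$. It is strictly convex in $p$ by A(i). By A(ii), $\max_{|p|\le1}H(x,p)\to-\infty$ as $|x|\to\infty$. Thus the hypotheses of [13] hold with the auxiliary functions $\phi_0=0$ and $\phi_1=-|x|$.

The convergence theorem and the variational formula of [13] then state the following. For every continuous $\ell$ which is bounded below, $\inf_w\{U^f(0,T,x,w)+\ell(w)\}-\mu T$ converges locally uniformly in $x$. We apply this with $\ell=U^f(0,1,\cdot,y)$ and use the equicontinuity in Proposition 3.1.

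The triangle inequality and (3.1) follow by concatenating curves and passing to the limit. The triangle inequality gives $d_i(x)\ge h(x,x)\ge0$ and $d_i+d_j\ge d_i(a_j)$. In particular $\{d_i=0\}=\Omega_i$.

Finally, $f(x,y)\ge|y|$ for $x$ outside a large ball. Together with (3.1), this shows that $h(x,a_i)$ and $h(a_i,x)$ are at least $|x|-C$. ∎

If a curve $v$ on $[s,t]$ passes through $w$, then (3.1) gives

$$I(s,t,v)\ge u_i(v(s))-d_i(v(s))+h(a_i,w)+h(w,a_j)-u_j(v(t)).\tag{3.2}$$

For $j=i$ this reads

$$d_i(w)\le d_i(v(s))+\Gamma_i(s,t,v).\tag{3.3}$$

**Proposition 3.3.** *For every bounded set $K$ and every $\beta>0$ there is $L$ such that*

$$t-s\le L\big(1+\Gamma_i(s,t,v)\big)$$

*for all $i$ and all curves $v:[s,t]\to K$ along which $\min_jd_j\ge\beta$.*

*Proof.* By additivity, it suffices to bound $\Gamma_i$ away from zero for such curves of one fixed duration. If this is impossible, there are such curves $v_k$ on $[0,k^2]$ with $\Gamma_i\to0$.

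Apply the pigeonhole principle to the times $0,k,\dots,k^2$. Along a subsequence we obtain $t_k-s_k\ge k$ such that $v_k(s_k)$ and $v_k(t_k)$ tend to the same point $x$. Then $I(s_k,t_k,v_k)\to0$, so $h(x,x)=0$. This contradicts $\min_jd_j(x)\ge\beta$. ∎

**Proposition 3.4.** *For every perturbation $V$,*

$$(t-s)\inf_{x\in\mathcal N_i}V\le e_i(s,t)\le(t-s)\sup_{x\in\mathcal N_i}V,\tag{3.4}$$

*where the infimum and supremum are also taken over time and velocity. For every $\beta>0$ there are $L,\varepsilon_0>0$ such that the following hold when $\|V\|\le\varepsilon_0$.*

(a) *If $t-s\ge L$, there is a curve $v:[s,t]\to\mathcal N_i$ with $v(s)=v(t)=a_i$ and $I^{f+V}(s,t,v)\le e_i(s,t)+\beta$.*

(b) *For all $0\le s<t$ we have $0\le z_i(t)-z_i(s)-e_i(s,t)\le\beta$.*

*Proof.* Let $0<\alpha\le\min\{r/3,1/3,\beta/20\}$. Choose $L_1$ so that Proposition 3.3 holds for $\bigcup\mathcal N_j$ and $\alpha$, and so that $U^f(0,T,\cdot,\cdot)<h+\alpha$ on $\mathcal N_i\times\mathcal N_i$ for $T\ge L_1$.

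We have $h(x,y)\le u_i(x)-u_i(y)+d_i(y)$. Hence any two points of $\{d_i\le\alpha\}$ can be joined, in any time $T\ge L_1$, by a curve with $\Gamma_i\le2\alpha$. We call such a curve a *link*. By (3.3), links stay in $\mathcal N_i$. Using pieces of links and letting $\alpha\to0$, we get the upper bound in (3.4). The lower bound follows from $\Gamma_i\ge0$.

Put $L=12L_1$, and let $\varepsilon=\|V\|$ satisfy $4\varepsilon L_1\le1$ and $8\varepsilon L\le\beta$. Let $v$ attain $e_i(s,t)$ to within $\alpha$. Consider a maximal interval $(p,q)$ on which $d_i(v)>\alpha$, with $q-p\ge L_1$. We may replace $v$ on this interval by a link, taking $a_i$ as the endpoint if an end is free. Therefore

$$\Gamma_i(p,q,v)\le3\alpha+2\varepsilon(q-p).$$

Proposition 3.3 now gives $q-p\le4L_1$.

If $t-s\ge L$, it follows that $v$ meets $\{d_i\le\alpha\}$ at some times $s'\in[s+L_1,s+6L_1]$ and $t'\in[t-6L_1,t-L_1]$. Replace $v$ on $[s,s']$ by a link from $a_i$, and on $[t',t]$ by a link to $a_i$. The new curve costs at most

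$$e_i(s,t)+5\alpha+2\varepsilon L\le e_i(s,t)+\beta/2.$$

This proves (a).

If $t-s<L$, a piece of a link also attains $e_i(s,t)$ to within $\beta/2$, and we may choose it either to start or to end at $a_i$. Concatenating at $a_i$ curves chosen for $[0,s]$ and $[s,t]$ gives the upper bound in (b). Restricting a curve to these two intervals gives the lower bound. ∎

We shall use the following description of static curves: $\mathcal S_i$ consists of the curves $v:\mathbb R\to\mathcal N_i$ with $\Gamma_i=0$ on every interval. Indeed, such a curve has $\liminf_{s\to-\infty}d_i(v(s))=0$ by Proposition 3.3, so it lies in $\Omega_i$ by (3.3). On $\Omega_i$ we have $h(x,y)=u_i(x)-u_i(y)$, so the two definitions agree. Tonelli's theorem shows that $\mathcal S_i$ is compact. Applied to long links with $\alpha\to0$, it shows that $\mathcal S_i$ is nonempty.

We turn to the switching problem. Put $u=m^{-1}\sum_ku_k$ and $c_0=r/(2m)$. For $i\ne j$,

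$$h(a_i,a_j)-u(a_i)+u(a_j)\ge d_i(a_j)/m\ge4c_0.\tag{3.5}$$

Thus $N$ consecutive switches cost at least $4c_0N-C$. If they return to the initial index, they cost at least $4c_0N$.

**Proposition 3.5.** *For $j$ in a fixed set of indices, let $z^k_j(t)=\lambda^k_jt+Y^k_j(t)$ on $[0,T]$. Suppose that $0\le\lambda^k_j\to\lambda_j\in[0,\infty]$, that $Y_j^k$ converges uniformly to a continuous function $Y_j$, and that $\delta_k\to0$. If $J=\{j\mid\lambda_j<\infty\}$ is nonempty, then*

$$W_T^{\delta_k}[z^k]\to W_T\big[(\lambda_jt+Y_j(t))_{j\in J}\big]\quad\text{locally uniformly.}$$

*Proof.* The variables $x,y$ enter only through $h$, so it suffices to prove pointwise convergence. Fixed schedules in $J$ give the required bound on the upper limit.

Divide $[0,T]$ into $p$ intervals on which every $Y_j^k$, for large $k$, oscillates by at most $c_0$. By (3.5), a schedule with $N$ switches which spends the total time $\theta_j$ at $j$ costs at least

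$$4c_0N-c_0(N+p)-|\delta_k|(N+1)+\sum_j\lambda_j^k\theta_j-C.$$

Hence almost optimal schedules have bounded $N$, and $\theta_j\to0$ for $j\notin J$. Pass to a subsequence with fixed indices and convergent times. The stays outside $J$ shrink to points, and their contributions have nonnegative lower limit. By the triangle inequality, deleting them does not increase the sum of the barriers. This gives the bound on the lower limit. ∎

A function of $(x,y)$ is called *split* if it has the form $A_1(x)+A_2(y)$.

**Proposition 3.6.** *There is $\Lambda>0$ with the following property. Let $[p,q]\subset[0,T]$, $i\in J$ and $\lambda(q-p)\ge\Lambda$. Suppose that*

$$z_j(t)-z_j(s)\ge z_i(t)-z_i(s)+\lambda(t-s)-c_0\tag{3.6}$$

*for $j\in J\setminus\{i\}$ and $p\le s\le t\le q$. Then $W_T[z]$ is split, and $A_1$ can be chosen independently of $T\ge q$. If $[p,q]=[0,T]$, then also $|W_T^\delta[z]-W_T[z]|\le\Lambda|\delta|$ for $|\delta|\le c_0$.*

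*Proof.* Subtracting $z_i$ from every $z_j$, we may assume that $z_i=0$. Let $|\delta|\le c_0$. Suppose that the part of a schedule in $[p,q]$ has $N$ switches and spends the time $\theta$ away from $i$. By (3.5) and (3.6), this part costs at least $2c_0N+\lambda\theta-C$.

There is a competitor with the same first and last indices which spends all of $[p,q]$ at $i$, and it costs at most $C$. For a suitable $\Lambda$ we may therefore restrict attention to schedules with $N+1\le\Lambda$ and $\lambda\theta<\Lambda/2$. This proves the last assertion.

Such a schedule visits $i$ both before and after $t_*=(p+q)/2$. A closed chain of $N'$ switches between these visits costs at least $2c_0N'$, so we may replace it by a stay at $i$. Thus the infimum can be taken over schedules which are at $i$ at the time $t_*$. It is then the sum of an infimum over $[0,t_*]$ and an infimum over $[t_*,T]$. ∎

## 4. Proof of Theorem 2.1

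Enlarge $K$ so that it contains every $\mathcal N_i$, and take $K'$ from Proposition 3.1. Fix $\beta>0$ with $6\beta\le\min\{\eta,r\}$. Choose $L$ so that Propositions 3.3 and 3.4 hold for $K'$ and $\beta$, and so that

$$U^f(0,t,\cdot,\cdot)<h+\beta\quad\text{on }K'\times K'\text{ for }t\ge L.\tag{4.1}$$

Write $g=f+V$ and $\varepsilon=\|V\|$. The smallness required of $\varepsilon$ below depends only on these choices.

*The upper bound.* Let $T\ge L$ and take a schedule with $N$ switches. For every stay of length at least $3L$, use the loop of Proposition 3.4(a) on $[t_k+L,t_{k+1}-L]$. Its cost exceeds the increment of $z_{i_k}$ on that interval by at most $\beta$.

The rest of $[0,T]$ consists of at most $N+2$ gaps. Each has length at least $L$, and their total length is at most $3L(N+1)$. Fill the gaps using (4.1), with $x$ and $y$ as the extreme endpoints. By the triangle inequality, the barriers which arise add up to at most those in (1.3).

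On the gaps, $V$ contributes at most $3\varepsilon L(N+1)$. The omitted increments of $z$ add up to at least $-3\varepsilon L(N+1)$. If $6\varepsilon L\le\beta$, the total error is at most $4\beta(N+1)\le\eta(N+1)$.

*The lower bound.* Put $C_1=4\sup_{K'\times K'}|h|+r$. We first treat a curve $v:[s,t]\to K'$ along which $\min_jd_j\ge\beta$. By Proposition 3.3,

$$t-s\le L\big(1+C_1+I(s,t,v)\big).\tag{4.2}$$

Suppose that $I(s,t,v)\ge A$, where $A\le C_1$. For small $\varepsilon$ we then have

$$I(s,t,v)-2\varepsilon(t-s)\ge(1-2\varepsilon L)A-2\varepsilon L(1+C_1)\ge A-\beta.$$

Proposition 3.4 gives $z_i(t)-z_i(s)\le\varepsilon(t-s)+\beta$. Consequently

$$I^g(s,t,v)\ge A+z_i(t)-z_i(s)-2\beta\quad\text{for every }i.\tag{4.3}$$

Now let $v:[0,T]\to K'$ join $x$ to $y$. By Proposition 3.1 it suffices to consider such curves. Put $B_j=\{d_j\le\beta\}$.

If $v$ meets no $B_j$ and $T_0$ is large, then (4.2) gives $I(0,T,v)\ge h(x,a_1)+h(a_1,y)$. In this case (4.3) gives the required bound.

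Otherwise let $s_0$ be the first time at which $v\in\bigcup B_j$. Given $s_k$, define $i_k$ by $v(s_k)\in B_{i_k}$, and continue as follows.

- If $v$ remains in $\mathcal N_{i_k}$ on $[s_k,T]$, let $t_k$ be its last time in $B_{i_k}$, and stop.
- Otherwise let $q_k=\inf\{t\ge s_k\mid v(t)\notin\mathcal N_{i_k}\}$. Let $t_k$ be the last time before $q_k$ at which $v\in B_{i_k}$. Let $s_{k+1}$ be the first time after $q_k$ at which $v\in\bigcup B_j$, and stop if there is none.

On $[t_k,q_k]$ the function $d_{i_k}(v)$ passes from $\beta$ to $r$. By uniform continuity the construction ends, say at $k=N$.

On $[s_k,t_k]$ the curve lies in $\mathcal N_i$, where $i=i_k$. Proposition 3.4(b) gives

$$I^g(s_k,t_k,v)\ge u_i(v(s_k))-u_i(v(t_k))+z_i(t_k)-z_i(s_k)-\beta.$$

On $[t_k,s_{k+1}]$ we have $\min_jd_j(v)\ge\beta$. Apply (3.2) with $w=v(q_k)$, $i=i_k$ and $j=i_{k+1}$, and then (4.3). Since $d_i(w)=r$, we obtain

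$$\begin{aligned}I^g(t_k,s_{k+1},v)\ge{}&u_i(v(t_k))-u_j(v(s_{k+1}))+h(a_i,a_j)+r\mathbf 1_{\{i=j\}}\\&+z_i(s_{k+1})-z_i(t_k)-3\beta.\end{aligned}$$

On the first and last intervals, (3.1) and (4.3) give

$$\begin{aligned}I^g(0,s_0,v)&\ge h(x,a_{i_0})-u_{i_0}(v(s_0))+z_{i_0}(s_0)-2\beta,\\ I^g(t_N,T,v)&\ge u_{i_N}(v(t_N))+h(a_{i_N},y)+z_{i_N}(T)-z_{i_N}(t_N)-3\beta.\end{aligned}$$

These two inequalities also hold if the intervals are degenerate.

When we add all the inequalities, the terms $u_i(v(\cdot))$ cancel. What remains is the expression in (1.3) with $\delta=0$ and switching times $s_1,\dots,s_N$, plus $r$ for each repetition $i_k=i_{k+1}$, minus $4\beta N+6\beta$.

Merge consecutive stays with equal indices. Since $r\ge4\beta$, each repetition pays for its own error. If $N'$ switches remain, the remaining error is at most $4\beta N'+6\beta\le\eta(N'+1)$. Thus $I^g(0,T,v)\ge W_T^{-\eta}[z](x,y)$. ∎

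## 5. Proof of Theorem 2.2

Let $V=\varepsilon\Xi$. For $v\in\mathcal S_i$ and integer $T$,

$$z_i(T)\le\varepsilon\sum_{k=0}^{T-1}F(\xi_k,S^kv).\tag{5.1}$$

Together with (3.4), this gives $0\le\kappa_i\le\varepsilon$. By B(ii), the functions $F(\xi,\cdot)$, with $\xi$ ranging over any dense subset of $\mathcal B$, separate continuous curves on $[0,1]$.

*Positive entropy.* By the variational principle, $S$ has an invariant probability measure $\nu$ of positive entropy on $\mathcal S_i$. The Rokhlin–Sinai theorem [19] provides increasing $\sigma$-algebras $(\mathcal F_j)_{j\in\mathbb Z}$ with $\mathcal F_{j+1}=S^{-1}\mathcal F_j$. Modulo $\nu$, they generate the Borel sets, and their intersection is the Pinsker algebra, the largest factor of zero entropy.

The function $F(\xi,\cdot)$ cannot be Pinsker measurable for almost every $\xi$. Otherwise countably many Pinsker measurable functions $F(\xi,S^k\cdot)$ would separate the points of $\mathcal S_i$, and the entropy would vanish. By martingale convergence there is therefore an index $j$ for which

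$$G(\xi,\cdot)=\mathbb E_\nu[F(\xi,\cdot)\mid\mathcal F_j]-\mathbb E_\nu[F(\xi,\cdot)\mid\mathcal F_{j-1}]$$

satisfies $b:=\mathbb E\int G^2d\nu>0$. We take a jointly measurable version of $G$. Then $|G|\le2$, and $\mathbb E\,G(\xi,v)=0$ for $\nu$-almost every $v$.

On the product of the noise space and $(\mathcal S_i,\nu)$, consider the density

$$\prod_{k=0}^{T-1}\big(1-\tfrac12G(\xi_k,S^kv)\big).$$

For fixed noise, the functions $G(\xi_k,S^k\cdot)$ are martingale differences. Hence the density has integral $1$ in $v$, and the noise keeps its law under the new measure.

To compute the new expectation of $F(\xi_k,S^kv)$, integrate out the variables $\xi_l$ with $l\ne k$. The result is $-\frac12\mathbb E\int FG\,d\nu=-b/2$. By (5.1), $\kappa_i\ge b\varepsilon/2$.

*Zero entropy.* Fix $\delta>0$ and an integer $p$. Let $v_1,\dots,v_R$ be a smallest $\delta$-net of $\mathcal S_i$ for the uniform norm on $[0,p]$. Zero entropy gives $\log R=o(p)$.

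By Tonelli's theorem there are $q,c>0$ with the following property. Every curve $[-q,p+q]\to\mathcal N_i$ with $\Gamma_i\le c$ is within $2\delta$ of some $v_l$ on $[0,p]$. Indeed, otherwise we could let $q\to\infty$ and $c\to0$ and obtain a static curve at distance at least $2\delta$ from the net.

Divide a curve $v:[0,Mp]\to\mathcal N_i$ into $M$ blocks of length $p$, and write $\Gamma=\Gamma_i(0,Mp,v)$. All but at most $C(1+\Gamma)$ blocks are $2\delta$-close to the net, where $C$ depends only on $p$ and $\delta$. Put

$$Y_k=\min_l\sum_{s=0}^{p-1}F(\xi_{kp+s},S^sv_l).$$

The cost of $v$ in (2.1) is at least

$$\Gamma+\varepsilon\sum_{k<M}(Y_k-2\delta p)-2\varepsilon pC(1+\Gamma).$$

If $2\varepsilon pC\le1$, this is at least $\varepsilon\sum_{k<M}(Y_k-2\delta p)-1$. Hoeffding's bound for a finite maximum gives $\mathbb EY_k\ge-\sqrt{2p\log R}$. Hence

$$\limsup_{\varepsilon\to0}\kappa_i(\varepsilon)/\varepsilon\le\sqrt{2p^{-1}\log R}+2\delta.$$

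Letting $p\to\infty$ and then $\delta\to0$ completes the proof of assertion 1.

*The lower bound in assertion 2.* Let $v\in\mathcal S_i$. Reparametrize $v$ so that its speed is multiplied by $\rho>0$ on a bounded measurable set. This changes $\Gamma_i$ by the integral of $f(v,\rho v')/\rho-f(v,v')$ over that set. Since $\Gamma_i\ge0$ for all curves, the function $\rho\mapsto f(v,\rho v')/\rho$ is minimal at $\rho=1$ for almost every time.

Taking $\rho=1/|v'|$ and using A(ii), we see that $v'$ is bounded uniformly on $\mathcal S_i$. As $f\in C^2$, it follows that

$$f(v,\rho v')/\rho-f(v,v')\le C(\rho-1)^2\qquad\text{for }|\rho-1|\le\tfrac12.\tag{5.2}$$

Let $\nu$ be the given invariant measure. There is $\delta\in(0,1]$ such that $v(\cdot+\delta)$ and $v$ differ on $[0,1]$ with positive $\nu$-probability. By B(ii),

$$b:=\int\mathbb E\big[F(\xi,v(\cdot+\delta))-F(\xi,v)\big]^2\,d\nu>0.$$

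Let $\ell\ge2$ be an integer. Let $\omega$ be the $3\ell$-periodic piecewise affine function with values $0,\delta,\delta,0$ at $0,\ell,2\ell,3\ell$. Put $\tilde v(t)=v(t+\omega(t))$. By (5.2), $\Gamma_i(\tilde v)\le C/\ell$ on each period. Set

$$\Delta(v)=\sum_{k=0}^{3\ell-1}\big[F(\xi_k,S^kv)-F(\xi_k,S^k\tilde v)\big].$$

This is a sum of independent bounded centered variables. Hence $\mathbb E\Delta^4\le C\ell^2$, and the middle third of the sum gives $\int\mathbb E\Delta^2d\nu\ge b\ell$. By Hölder's inequality,

$$2\,\mathbb E\Delta^+=\mathbb E|\Delta|\ge(\mathbb E\Delta^2)^{3/2}/(C\ell).$$

Jensen's inequality then gives $\int\mathbb E\Delta^+d\nu\ge c\sqrt\ell$.

The curves $v$ and $\tilde v$ agree at the ends of each period, so we may choose the cheaper one on each period separately. Averaging over the noise and over $\nu$, we obtain

$$3\ell\,\kappa_i(\varepsilon)\ge c\varepsilon\sqrt\ell-C/\ell.$$

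Taking $\ell=\lceil A\varepsilon^{-2/3}\rceil$ with a large constant $A$ gives $\kappa_i\ge c\varepsilon^{4/3}$. If there is a nonconstant periodic static curve, the uniform measure on its shifts is an admissible $\nu$.

*The upper bound in assertion 2.* Let $r$ be so small that (2.2) holds on $\mathcal N_i$. In this paragraph $c$ is the constant of (2.2). For a curve $v$ in $\mathcal N_i$, let $\omega(t)$ be a lift of $\theta(v(t))-t$.

We use the Lipschitz bound on $\Xi$ and the inequality $c\rho^2-\varepsilon\rho\ge-\varepsilon^2/(4c)$, with $\rho=|v-\bar v(\theta(v))|$. The cost of $v$ in (2.1) is then at least

$$\int_0^T\Big[c\min\{\omega'^2,|\omega'|\}+\varepsilon\,\Xi\big(t,\bar v(t+\omega(t))\big)-\frac{\varepsilon^2}{4c}\Big]dt-C.\tag{5.3}$$

Divide time into blocks of length $\ell=\lceil\varepsilon^{-2/3}\rceil$. On a block $[t_0,t_0+\ell]$ put

$$Y(t,\alpha)=\int_{t_0}^t\Xi(s,\bar v(s+\alpha))\,ds,\qquad M=\sup_{t,\alpha}\big(|Y|+|\partial_\alpha Y|\big).$$

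At integer times, $Y(t,\cdot)$ is a sum of independent bounded centered elements of $H^2(\mathbb R/p\mathbb Z)$. Doob's inequality and the Sobolev embedding give $\mathbb EM^2\le C\ell$. Also $M\le C\ell$, so $\varepsilon M\le c$ for small $\varepsilon$.

By the chain rule,

$$\int_{t_0}^{t_0+\ell}\Xi(t,\bar v(t+\omega))\,dt=Y\big(t_0+\ell,\omega(t_0+\ell)\big)-\int_{t_0}^{t_0+\ell}\partial_\alpha Y(t,\omega)\,\omega'\,dt.$$

The right side is at least $-M-M\int|\omega'|$. Thus, for every curve, the block contributes at least $-\varepsilon M-\varepsilon^2\ell(M^2+1)/(4c)$ to (5.3). The expectation of this bound is at least $-C\varepsilon^{2/3}$. Dividing by $\ell$ gives $\kappa_i\le C\varepsilon^{4/3}$.

*Assertion 3.* We may assume that $a_i=0$. Write $Q=Q_i$, and let $\tilde f$ be the left side of (1.4). For small $r$,

$$\tilde f(x,y)\ge c\big(|x|^2+\min\{|y|^2,|y|\}\big),\qquad x\in\mathcal N_i,\ y\in\mathbb R^n.\tag{5.4}$$

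Indeed, (1.4) gives this for $|y|\le\rho$ with some $\rho>0$. It extends to $|y|>\rho$ by convexity along rays, once $\mathcal N_i$ is so small that $\tilde f(x,0)\le\frac12\min_{|y|=\rho}\tilde f(x,y)$ on it.

Put $b(t)=D_x\Xi(t,0)$. Let $\zeta_k\in H^1(\mathbb R;\mathbb R^n)$ minimize $\int_{\mathbb R}Q(\zeta,\zeta')+\int_k^{k+1}b\cdot\zeta$. It depends linearly on $\xi_k$ and is uniformly bounded in $H^1$. Its Euler equation is a linear system with constant coefficients, homogeneous outside $[k,k+1]$. Hence

$$|\zeta_k(t)|+|\zeta_k'(t)|\le Ce^{-c|t-k|}.$$

The sum $\zeta=\sum_k\zeta_k$ and its derivative are therefore uniformly bounded. The function $P=\partial_yQ(\zeta,\zeta')$ satisfies $P'=\partial_xQ(\zeta,\zeta')+b$. Thus for every curve $v$,

$$b\cdot v=(P\cdot v)'-DQ(\zeta,\zeta')\cdot(v,v').\tag{5.5}$$

Uniformly for $x\in\mathcal N_i$ and $y\in\mathbb R^n$ we have

$$\tilde f(x,y)-\varepsilon DQ(\zeta,\zeta')\cdot(x,y)-\varepsilon|x|^2\ge-\varepsilon^2Q(\zeta,\zeta')-o(\varepsilon^2).\tag{5.6}$$

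Indeed, by (5.4) the left side is nonnegative unless $|x|+|y|\le C\varepsilon$. In that region $\tilde f=Q+o(\varepsilon^2)$, and we complete the square.

We claim that

$$z_i(t)=\varepsilon\int_0^t\Xi(s,0)\,ds-\varepsilon^2\int_0^tQ(\zeta,\zeta')\,ds+o(\varepsilon^2)\,t+o(1),\tag{5.7}$$

with deterministic error bounds, uniformly in $t\ge0$.

For the lower bound, take a loop from Proposition 3.4(a). Along it $f$ and $\tilde f$ have the same integral. Use $\Xi(s,x)\ge\Xi(s,0)+b\cdot x-|x|^2$, then (5.5) and (5.6), and recall that $\beta$ is arbitrary. Times $t<L$ are covered by (3.4). For the upper bound, take $v=\varepsilon\zeta$ and note that (5.5) gives $\int_0^tb\cdot\zeta=-2\int_0^tQ(\zeta,\zeta')+O(1)$.

The $\zeta_k$ are independent and centered, so

$$\mathbb E\int_0^1Q(\zeta,\zeta')\,dt=\mathbb E\int_{\mathbb R}Q(\zeta_0,\zeta_0')\,dt=\gamma_i.\tag{5.8}$$

Taking expectations in (5.7) proves assertion 3. ∎

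## 6. Proofs of Proposition 1.2 and Theorem 1.3

We omit the superscript $g_\varepsilon$ from $U$ and $\sigma$. By B(ii), the span of $\mathcal B$ is $\bigcup_{t>0}t\mathcal B$, and it is dense. The sets $\mathcal N_j$ are disjoint and compact. Hence for any signs $s_j=\pm1$ there are $\chi\in\mathcal B$ and $b>0$ such that

$$s_j\chi\ge b\quad\text{on }[0,1]\times\mathcal N_j,\qquad j=1,\dots,m.\tag{6.1}$$

*Proof of Proposition 1.2.* Fix a ball $K\ni0$ and $\eta\in(0,c_0)$. Let $K'$ and $K''=(K')'$ be given by Proposition 3.1. Take $\chi$ as in (6.1), with $s_1=-1$ and all other signs positive, and repeat it periodically in time.

Consider $V=\delta\chi$ with a small $\delta\le\varepsilon$. By Proposition 3.4, its local costs satisfy (3.6) with $i=1$ and $\lambda=2\delta b$. By Theorem 2.1 and Proposition 3.6, there is an integer $R$ such that $U^{f+\delta\chi}(0,R,\cdot,\cdot)$ is within $\Lambda\eta$ of a split function on $K'\times K'$.

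Since $(\delta/\varepsilon)\chi\in\mathcal B$, almost surely there are arbitrarily large integers $p$ such that

$$|\varepsilon\xi_k-\delta\chi|\le\eta/R\quad\text{on }[0,1]\times K''\text{ for }p\le k<p+R.$$

For such $p$, the function $U(p,p+R,\cdot,\cdot)$ is within $(\Lambda+1)\eta$ of a split function on $K'\times K'$. For $x\in K$, $t\le p-1$ and $T\ge p+R$,

$$\sigma(t,T,x)=\inf_{y,y'\in K'}\big\{U(t,p,x,y)+U(p,p+R,y,y')+\sigma(p+R,T,y')\big\}.$$

Up to $(\Lambda+1)\eta$, this is a function of $(t,x)$ plus a function of $T$. Let $K$ and $\eta$ run through countable families. It follows that almost surely

$$\Pi^\varepsilon(t,x)=\lim_{T\to\infty}[\sigma(t,T,x)-\sigma(0,T,0)]$$

exists locally uniformly in $(t,x)$. It is continuous in $x$ by Proposition 3.1.

The limit in (1.1) therefore exists for every curve $v$. It is nonnegative and equals

$$I^{g_\varepsilon}(0,t,v)+\Pi^\varepsilon(t,v(t))-\Pi^\varepsilon(0,v(0)).\tag{6.2}$$

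Let $v_T$ attain $\sigma(0,T,x)$ to within $1/T$. By Proposition 3.1 and Tonelli's theorem, a subsequence converges locally uniformly to a curve $v$ for which (6.2) is nonpositive for every $t$. This curve is agreeable.

An agreeable curve starting in $K$ stays in $K'$, since its initial pieces extend to almost optimal curves. For $x\in K'$, $s\in\{0,t\}$ and $L\ge t+1$ we have

$$\Pi^\varepsilon(s,x)=\inf_{y\in K''}\{U(s,L,x,y)+\Pi^\varepsilon(L,y)\}.$$

Both functions $U(s,L,\cdot,\cdot)$ are uniformly close to $h$ if $L$ is large and $\varepsilon L$ is small. Hence $\Pi^\varepsilon(t,\cdot)-\Pi^\varepsilon(0,\cdot)\to0$ uniformly on $K'$, with a deterministic bound. The vanishing of (6.2) now gives (1.2). ∎

*Proof of Theorem 1.3.* Below, $o(1)$ denotes errors which are bounded, uniformly in time, by deterministic quantities tending to zero with $\varepsilon$.

*Step 1. The centered local costs converge to a Brownian motion.* By Proposition 3.4(b),

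$$0\le\mathbb Ez_j(k+l)-\mathbb Ez_j(k)-\mathbb Ez_j(l)\le o(1).$$

Consequently $\mathbb Ez_j(k)=-\kappa_jk+o(1)$. Define $X^\varepsilon$ by $X_j^\varepsilon(\varepsilon^2k)=z_j(k)+\kappa_jk$ and linear interpolation.

Fix $\tau_0>0$ and put $R=\lceil\tau_0\varepsilon^{-2}\rceil$. Consider the vector martingale

$$M_k=\mathbb E[z(R)\mid\xi_0,\dots,\xi_{k-1}]-\mathbb Ez(R),\qquad0\le k\le R.$$

Changing one $\xi_k$ changes each $z_j(R)$ by at most $2\varepsilon$. Burkholder's inequality therefore gives

$$\mathbb E|M_k-M_l|^4\le C\varepsilon^4(k-l)^2.\tag{6.3}$$

We have $z_j(R)=z_j(k)+e_j(k,R)+o(1)$, and $e_j(k,R)$ is independent of $\xi_0,\dots,\xi_{k-1}$. Thus $M_k=X^\varepsilon(\varepsilon^2k)+o(1)$. By Kolmogorov's tightness criterion, a subsequence of $X^\varepsilon$ converges in law in $C([0,\infty);\mathbb R^m)$ to a process $X$.

Up to $o(1)$, the increments of $z$ over disjoint integer intervals $[k,l)$ are the independent vectors $(e_j(k,l))_j$. The law of such a vector depends only on $l-k$. Hence $X$ is continuous with stationary independent increments, so it is a Brownian motion. By (6.3), it is centered and its covariance is

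$$\Sigma=\lim\operatorname{Cov}z(\lceil\varepsilon^{-2}\rceil).$$

*Step 2. The covariance is positive definite.* Let $\alpha\in\mathbb R^m$ with $\sum|\alpha_j|=1$, and put $G=\sum_j\alpha_jz_j(\lceil\varepsilon^{-2}\rceil)$. Take $\chi$ and $b$ from (6.1), with signs satisfying $s_j\alpha_j=|\alpha_j|$.

Let $O_0$ and $O_1$ be the sets of functions within $b/4$ of $0$ and of $\chi$, respectively, on $[0,1]\times\bigcup\mathcal N_j$. Both have probability at least some $p>0$.

Fix $0\le k<\lceil\varepsilon^{-2}\rceil$ and replace a value of $\xi_k$ in $O_0$ by one in $O_1$. The cost of every curve in $\mathcal N_j$ then moves by at least $\varepsilon b/2$ in the direction $s_j$. So $G$ increases by at least $\varepsilon b/2$, whatever the other variables are. It follows that

$$\operatorname{Var}\mathbb E[G\mid\xi_k]\ge p^2\varepsilon^2b^2/4.$$

The variables $\mathbb E[G\mid\xi_k]-\mathbb EG$ are the projections of $G-\mathbb EG$ onto mutually orthogonal subspaces. Summing over $k$ gives $\operatorname{Var}G\ge p^2b^2/4$. Hence $\alpha\cdot\Sigma\alpha>0$.

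*Step 3. Horizons of order $\varepsilon^{-2}$.* Put $\kappa_*=\max_j\kappa_j$. Pass to a further subsequence along which

$$\lambda_j^\varepsilon=\big(\kappa_*(\varepsilon)-\kappa_j(\varepsilon)\big)/\varepsilon^2\to\lambda_j\in[0,\infty],\qquad\text{and let}\quad J=\{j\mid\lambda_j<\infty\}.\tag{6.4}$$

The set $J$ is nonempty. For $j\in J$ put $Z_j(\tau)=\lambda_j\tau+X_j(\tau)$. We have

$$z_j(\tau\varepsilon^{-2})+\kappa_*\tau\varepsilon^{-2}=\lambda_j^\varepsilon\tau+X_j^\varepsilon(\tau)+o(1).$$

The value (1.3) is unaffected by a rescaling of time. Adding the same function to every $z_j$ changes it only by a constant. We apply Theorem 2.1 with $\eta$ tending to zero sufficiently slowly, and absorb the error $o(1)$ into $\eta$. Skorokhod's representation theorem and Proposition 3.5 then give, for each $\tau>0$,

$$U(0,\tau\varepsilon^{-2},\cdot,\cdot)+\kappa_*\tau\varepsilon^{-2}\to W_\tau[Z]\quad\text{in law in }C(\mathbb R^n\times\mathbb R^n).\tag{6.5}$$

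*Step 4. Arbitrarily long horizons.* Fix $i\in J$. For $k=0,1,\dots$ consider the event

$$\sup_{0\le t\le1}\big|Z_j(k+t)-Z_j(k)-\Lambda t\mathbf 1_{\{j\ne i\}}\big|\le c_0/4\quad\text{for all }j\in J.$$

These events are independent. They have the same probability, which is positive by Step 2. So almost surely one of them occurs. It implies (3.6) on $[k,k+1]$, and Proposition 3.6 gives assertion 1.

Fix a ball $K\ni0$. For a continuous function $\Phi$ on $K\times K'$ put

$$D(\Phi)=\sup_{x\in K,\,y\in K'}|\Phi(x,y)-\Phi(0,y)-\Phi(x,0)+\Phi(0,0)|.$$

This functional is continuous and vanishes on split functions. Let $\Phi_\varepsilon=U(0,\tau\varepsilon^{-2},\cdot,\cdot)$. By Proposition 3.1 and dynamic programming, for all $T\ge\tau\varepsilon^{-2}$,

$$\sup_{x\in K}\big|\sigma(0,T,x)-\sigma(0,T,0)-\Phi_\varepsilon(x,0)+\Phi_\varepsilon(0,0)\big|\le D(\Phi_\varepsilon).$$

Letting $T\to\infty$ gives the same bound for $\Pi^\varepsilon$.

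By (6.5), $D(\Phi_\varepsilon)$ and $\Phi_\varepsilon(\cdot,0)-\Phi_\varepsilon(0,0)$ converge jointly in law to the corresponding quantities for $W_\tau[Z]$. With probability tending to one as $\tau\to\infty$, these limits equal $0$ and $\Pi^Z$. Letting first $\varepsilon\to0$ and then $\tau\to\infty$ proves assertion 2.

*Step 5. Randomness of the limit.* If $J=\{i\}$, then $\Pi^Z=u_i-u_i(0)$. In general, for $i\in J$ and large $\lambda$, the event

$$\max_{j\in J}\sup_{t\le1}|Z_j(t)-\lambda t\mathbf 1_{\{j\ne i\}}|\le1/\lambda$$

has positive probability. On it, Proposition 3.6 gives $\Pi^Z=W_1[Z](\cdot,0)-W_1[Z](0,0)$. By Proposition 3.5 this function tends to $u_i-u_i(0)$ as $\lambda\to\infty$.

Thus the support of the law of $\Pi^Z$ contains $u_i-u_i(0)$ for every $i\in J$. These functions are distinct, because $(u_i-u_j)(a_j)-(u_i-u_j)(a_i)=d_i(a_j)>0$ for $i\ne j$. This proves assertion 3. ∎

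## 7. Proof of Theorem 1.4

Take $r$ as small as Theorem 2.2 requires. By (6.4), the class $\Omega_j$ survives only if $\kappa_*-\kappa_j=O(\varepsilon^2)$ along the subsequence. Assertions 1 and 2 therefore follow from Theorem 2.2.

Suppose that all classes are nondegenerate equilibria. By Theorem 2.2, $\lambda_j=\max_i\gamma_i-\gamma_j$, so every class survives.

Now use (5.7) with $t=\tau\varepsilon^{-2}$. By the ergodic theorem and (5.8), its second term tends to $-\gamma_i\tau$, locally uniformly in $\tau$. By Donsker's theorem, its first terms converge jointly to a Brownian motion with covariance $\big(\mathbb E[F(\xi,a_i)F(\xi,a_j)]\big)$. Thus the law of $Z$ does not depend on the subsequence. A drift common to all coordinates does not affect $\Pi^Z$. This proves assertion 3.

Finally let $m=2$, and write $h_{12}=h(a_1,a_2)$ and $h_{21}=h(a_2,a_1)$. Restrict the switching times in $W_\tau[Z](\cdot,y)$ to a grid. Let $w_i$ be the optimal remaining cost from $a_i$. One step of backward induction is

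$$w_i\longmapsto\min_j\{h(a_i,a_j)+\Delta Z_j+w_j\},$$

where $\Delta Z$ is the increment of $Z$ over that step. For $w=w_1-w_2$ this becomes

$$w\longmapsto\max\big\{-h_{21},\min\{h_{12},\,w+\Delta Z_1-\Delta Z_2\}\big\}.$$

This is the Skorokhod reflection map on $[-h_{21},h_{12}]$, applied to a step function built from the increments of $Z_1-Z_2$ in reverse order.

The reflection map is Lipschitz for the uniform norm [15]. Since $Z$ is continuous, the restricted values converge to $W_\tau[Z]$ as the mesh tends to zero. Hence $W_\tau[Z](a_1,y)-W_\tau[Z](a_2,y)$ has the law, at time $\tau$, of a reflected Brownian motion on $[-h_{21},h_{12}]$. This motion starts at $h(a_1,y)-h(a_2,y)$ and has drift $\gamma_2-\gamma_1$ and variance parameter $s^2>0$.

As $\tau\to\infty$, its law converges to the stationary law, whose density is proportional to $\exp(2(\gamma_2-\gamma_1)w/s^2)$; see [11, Chapter 5]. By assertion 1 of Theorem 1.3, this is the law of $\Pi^Z(a_1)-\Pi^Z(a_2)$. ∎
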